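\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathbb{S}^{d-1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ep}{^{\varepsilon}}
\newcommand{\vp}{\varphi}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Wardrop equilibria: continuous limits of unstructured networks for every growth exponent}
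\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baillon and Carlier, and then Hatchi, studied continuous limits of Wardrop equilibria with a prescribed transport plan, for networks in $\RR^d$ with finitely many limit directions and a growth exponent $p>d$. We treat every $p>1$ and all networks that satisfy a doubling condition and a Poincar\'e inequality at macroscopic scales. Along a subsequence independent of the demand, the dual problems $\Gamma$-converge to a problem on fields of convex bodies if and only if the demand can be routed without concentration of cost. We also characterize the periodic networks for which the earlier limit formula is valid. The hexagonal network is not one of them, and we give its limit.
\end{abstract}

\section{Introduction}

In a congested network, the time needed to cross an arc increases with the number of its users. Traffic is in Wardrop equilibrium \cite{W} when nobody can arrive earlier by changing route. By \cite{BMW}, equilibria solve a convex program. The unknown of the dual program is a metric on the network, and its objective is a sum of local costs minus a nonlocal term, the total shortest travel time. One would like to replace this problem on a fine network by a continuous model of the kind introduced by Carlier, Jimenez and Santambrogio \cite{CJS}.

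Baillon and Carlier \cite{BC} did so by $\Gamma$-convergence for the planar cartesian grid. The closest work to ours is that of Hatchi \cite{H}, whose Theorem 3.1 concerns networks in $\RR^d$ with arcs of comparable lengths, regular cells, finitely many H\"older continuous limit directions and slowly varying costs. Both papers control the nonlocal term by Morrey's inequality, so the dual costs must grow with an exponent $p>d$. This excludes affine travel times ($p=2$) and the quartic ones used in traffic engineering ($p=5/4$). Brasco and Petrache \cite{BP} allow all exponents in the continuous model when only the net supply is prescribed. Discrete transport problems have since been homogenized on periodic graphs \cite{GKMP} and on stationary graphs with uniformly bounded holes and arcs \cite{GMP,GK}. These works concern finitely many commodities, whereas a transport plan prescribes a continuum of them, all competing for the same arcs.

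Here we prove a $\Gamma$-convergence theorem, in the topology of \cite{H}, for every $p\in(1,\infty)$ and with no periodicity or stationarity. We assume nothing about cells, degrees, directions or ratios of arc lengths, and the costs may change arbitrarily from one arc to the next within fixed growth bounds. Apart from the fineness of the networks, our geometric hypotheses are that the limit density of roads is doubling and that a Poincar\'e inequality holds on each fixed ball. For the demand we find a necessary and sufficient condition. On networks of the type considered in \cite{H} it is an explicit property of a truncated Riesz potential, and it is automatic when $p>d$. The theorem also covers Poisson--Delaunay networks. Poisson point sets are left open in \cite{GMP} for flows with linear growth; see \cite{BCa} for Dirichlet energies on such sets.

The limit has a hidden variable, a field $K(x)$ of convex bodies containing the gradients of all travel-time functions. Its cost is local and is given by cell problems. The simpler formula of \cite{H} is recovered, for all $p$, when every family of parallel roads conserves its capacity at the junctions. For periodic networks this condition is also necessary, like the isotropy condition found in \cite{GKM} for Wasserstein distances. It fails for the hexagonal network, which is one of the examples of \cite{H}, so that the main theorem of that paper needs a correction.

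Two observations replace Morrey's inequality. Outside a set of nodes of small volume, all travel times are approximated by a bounded number of potentials. Moreover, a flow whose cost does not concentrate spends little time in such a set. The other tools are borrowed. Localization and integral representation follow the scheme of \cite{DM,AC}. Our Poincar\'e inequality is modelled on \cite{HK}, the smoothing by partitions of unity on \cite{FHK}, and the use of subadditivity on \cite{DMM}. We do not study rates, nor the convergence of path flows.

Section 2 sets up the discrete problem. The hypotheses, the limit functional and the main theorem are in Section 3, and Section 4 contains the proof. Section 5 specializes to uniform networks and compares our limit with that of \cite{H}. Section 6 treats Poisson--Delaunay networks.

\section{The discrete model}

\subsection{Notations and definition of Wardrop equilibria}

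Throughout, $d\ge2$, $1<p<\infty$, $q=p/(p-1)$, and $\ep$ runs through a sequence tending to $0$. A network $(N\Ep,E\Ep)$ is a finite, strongly connected directed graph with nodes in $\RR^d$. An arc $a$ goes from $a^-$ to $a^+\ne a^-$, and we put $e_a=a^+-a^-$ and $v_a=e_a/|e_a|$. It has a length $\ell_a>0$ and a volume $w_a>0$. For functions on arcs we write
\[
\langle f,\xi\rangle_\ep=\sum_a w_af_a\xi_a,\qquad \|\xi\|_{\ep,t}=\Big(\sum_a w_a|\xi_a|^t\Big)^{1/t}.
\]
A function $\vp(x,v)$ on $\RR^d\times\Ss$ is identified with $a\mapsto\vp(a^-,v_a)$. For a function $u$ on nodes, $D_au=(u(a^+)-u(a^-))/\ell_a$ and $\Delta u(x,y)=u(y)-u(x)$.

\textbf{Metrics and paths:} A metric is an element $\xi$ of $\RR_+^{E\Ep}$. The time of a directed path $\sigma$ is $\tau_\xi(\sigma)=\sum_{a\in\sigma}\ell_a\xi_a$, and $T_\xi(x,y)$ is the least time from $x$ to $y$. Paths with no arc are allowed. Clearly,
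\begin{equation}\label{pot}
Du\le\xi\ \Longrightarrow\ \Delta u\le T_\xi,\qquad\text{and}\qquad D\,T_\xi(o,\cdot)\le\xi\ \text{ for every node }o.
\end{equation}

\textbf{Transport plan and flows:} The demand is a nonnegative measure $\gamma\Ep$ on $N\Ep\times N\Ep$. A routing is a nonnegative measure $\pi$ on loop-free paths whose endpoints are distributed according to $\gamma\Ep$. Its intensity is $f_a=\ell_aw_a^{-1}\pi\{\sigma:a\in\sigma\}$, so that $\int\tau_\xi\,d\pi=\langle f,\xi\rangle_\ep$. The intensities of all routings form a compact convex set $\Fc\Ep$.

\textbf{Equilibria:} Crossing $a$ takes the time $\ell_ag_a(f_a)$, where $g_a\ge0$ is continuous and nondecreasing. A routing is a Wardrop equilibrium if it is carried by shortest paths of the metric $\xi_a=g_a(f_a)$.

\subsection{Variational characterizations of equilibria}

Let $G_a(f)=\int_0^fg_a$ and $H_a(t)=\sup_{f\ge0}\{tf-G_a(f)\}$. Equilibria are the minimizers of $\sum_aw_aG_a(f_a)$, and their metrics minimize the dual functional (see \cite{BMW,BC})
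\[
J\Ep=I_0\Ep-I_1\Ep,\qquad I_0\Ep(\xi)=\sum_aw_aH_a(\xi_a),\qquad I_1\Ep(\xi)=\int T_\xi\,d\gamma\Ep=\min_{f\in\Fc\Ep}\langle f,\xi\rangle_\ep .
\]
This functional is convex and continuous. The one in \cite{H} corresponds to $w_a=|e_a|^d$ and $\ell_a=\ep^{1-d/2}|e_a|^{d/2}$, with the factor $\ep^{d/2-1}$ included in $\gamma\Ep$.

\section{The $\Gamma$-convergence result}

\subsection{Assumptions}

We fix a constant $C_0\ge1$. Other positive constants independent of $\ep$ are denoted by $C$ or $c$. Balls are open.

\begin{hyp}\label{A1}
One has $|e_a|\le C_0\ell_a$ and $\max_a\ell_a\to0$. The measures $\sum_aw_a\delta_{(a^-,v_a)}$ converge weakly to a finite measure $\theta\neq0$ on $\RR^d\times\Ss$. Its first marginal $\mu$ has compact support $X$, $\max_{x\in N\Ep}\dist(x,X)\to0$, and
\[
\mu(B(x,2r))\le C_0\,\mu(B(x,r))\qquad\text{for all }x\in X,\ r>0.
\]
\end{hyp}

We write $\theta=\theta_x(dv)\mu(dx)$ and $\langle\vp,\xi\rangle=\int\vp\xi\,d\theta$. The measures $\mu\Ep=\frac12\sum_aw_a(\delta_{a^-}+\delta_{a^+})$ converge weakly to $\mu$, which may be singular. For $\psi\in C^1(\RR^d)$ we have $D_a\psi=\nabla\psi(a^-)\cdot e_a/\ell_a+o(1)$, uniformly in $a$.

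The second assumption says that nearby points are well connected on average. The ball is fixed before $\ep$ tends to $0$, so no estimate is required at the scale of the arcs.

\begin{hyp}\label{A2}
There is $p_0\in[1,p)$ with the following property. For each ball $B=B(x,r)$ with $x\in X$, all $\ep$ small enough (depending on $B$) and all metrics $\xi$,
\[
\iint_{B\times B}T_\xi\,d\mu\Ep d\mu\Ep\le C_0\,r\,\mu(B)^2\Big(\frac1{\mu(B)}\sum_{a^-\in B(x,C_0r)}w_a\xi_a^{p_0}\Big)^{1/p_0}.
\]
\end{hyp}

\begin{hyp}\label{A3}
Each $H_a:\RR_+\to\RR_+$ is convex, $H_a(0)=0$, and $\lambda(t^p-1)\le H_a(t)\le\Lambda(t^p+1)$ with fixed $0<\lambda\le\Lambda$.
\end{hyp}

\begin{hyp}\label{A4}
The plans $\gamma\Ep$ converge weakly to a finite measure $\gamma$ such that
\begin{equation}\label{adm}
\int|\Delta\psi|\,d\gamma\le C\|\nabla\psi\|_{L^p(\mu)}\qquad\text{for all }\psi\in C^1(\RR^d).
\end{equation}
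\end{hyp}

Inequality \eqref{adm} serves to define the limit. Whether convergence takes place will be decided by the condition
\begin{equation}\tag{U}\label{U}
\lim_{L\to\infty}\ \limsup_{\ep\to0}\ \min_{f\in\Fc\Ep}\|(f-L)_+\|_{\ep,q}=0 ,
\end{equation}
which expresses that the demand can be routed with uniformly integrable cost. We use the same notion of convergence as \cite{BC,H}.

\begin{defi}
Metrics $\xi\Ep$ converge to $\xi\in L^p_+(\theta)$, written $\xi\Ep\to\xi$, if $\|\xi\Ep\|_{\ep,p}$ is bounded and $\langle\vp,\xi\Ep\rangle_\ep\to\langle\vp,\xi\rangle$ for all continuous $\vp$. The functionals $J\Ep$ $\Gamma$-converge to $J$ if, for each $\xi$, every family $\xi\Ep\to\xi$ satisfies $\liminf J\Ep(\xi\Ep)\ge J(\xi)$ and some such family satisfies $\limsup J\Ep(\xi\Ep)\le J(\xi)$.
\end{defi}

By H\"older's inequality and the Riesz representation theorem, a family bounded for $\|\cdot\|_{\ep,p}$ has a convergent subsequence. If $\xi\Ep\to0$, then $\|\xi\Ep\|_{\ep,1}\to0$, hence $\|\xi\Ep\|_{\ep,t}\to0$ for all $1\le t<p$.

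\begin{lemme}\label{lemU}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\gamma\Ep$ converge weakly to $\gamma$.
\begin{enumerate}
\item \eqref{U} holds if and only if $I_1\Ep(\xi\Ep)\to0$ whenever $\xi\Ep\to0$.
\item \eqref{U} implies \eqref{adm}, and $I_1\Ep\le C\|\cdot\|_{\ep,p}$ for small $\ep$.
\item \eqref{U} holds if both marginals of $\gamma\Ep$ are at most $C\mu\Ep$.
\end{enumerate}
\end{lemme}

\begin{proof}
For $f\in\Fc\Ep$ we have $I_1\Ep(\xi)\le L\|\xi\|_{\ep,1}+\|(f-L)_+\|_{\ep,q}\|\xi\|_{\ep,p}$. This gives the direct implication in 1 and the bound in 2. That bound implies \eqref{adm}, because $|\Delta\psi|\le T_{|D\psi|}$.

For the converse in 1, the minimax theorem gives
\[
\min_{f\in\Fc\Ep}\|(f-L)_+\|_{\ep,q}=\max\{I_1\Ep(\xi)-L\|\xi\|_{\ep,1}:\ \xi\ge0,\ \|\xi\|_{\ep,p}\le1\}.
\]
If \eqref{U} fails, there are $\kappa>0$, $\ep_k\downarrow0$ and metrics $\xi_k$ in the unit ball with $I_1^{\ep_k}(\xi_k)\ge\kappa+k\|\xi_k\|_{\ep_k,1}$. Put $\xi^{\ep_k}=\kappa\xi_k/I_1^{\ep_k}(\xi_k)$, and $\xi\Ep=0$ for the other $\ep$. Then $\xi\Ep\to0$ while $I_1^{\ep_k}(\xi^{\ep_k})=\kappa$.

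For 3, average $T_\xi(x,y)\le T_\xi(x,z)+T_\xi(z,y)$ over $z$ with respect to $\mu\Ep$. Assumption \ref{A2} on a large ball then gives $I_1\Ep\le C\|\cdot\|_{\ep,p_0}$, and 1 applies.
\end{proof}

\subsection{The limit functional}

Let $\Kc$ be the set of compact convex subsets of $\RR^d$ containing $0$, with Minkowski addition and the Hausdorff distance $d_H$. We put $h_K(y)=\max_{\zeta\in K}\zeta\cdot y$ and $|K|=\max_{\zeta\in K}|\zeta|$. Let $\Kc^p$ be the set of measurable fields $K:X\to\Kc$ with $|K|\in L^p(\mu)$.

We begin with the nonlocal term. Let $\Gc$ be the closure of $\{\nabla\psi:\psi\in C^1(\RR^d)\}$ in $L^p(\mu;\RR^d)$. By \eqref{adm}, the map $\nabla\psi\mapsto\Delta\psi$ extends to a bounded linear map $z\mapsto[z]$ from $\Gc$ to $L^1(\gamma)$. Put $\Gc_K=\{z\in\Gc:z(x)\in K(x)\ \mu\text{-a.e.}\}$, and let $c_K\ge0$ be the $\gamma$-essential supremum of the family $\{[z]:z\in\Gc_K\}$. We set
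\[
I_1(K)=\int c_K\,d\gamma=\sup\Big\{\int\max_{i\le n}[z_i]\,d\gamma:\ n\ge1,\ z_1,\dots,z_n\in\Gc_K\Big\}.
\]
When $\mu$ is comparable to Lebesgue measure on a Lipschitz domain $\Omega$, $c_K(x,y)$ is the supremum of $u(y)-u(x)$ over the $u\in W^{1,p}(\Omega)$ with $\nabla u\in K$. It is thus the travel time for the Finsler metric $h_{K(x)}$.

We turn to the local term. Fix a half-open cube $Q_0$ whose interior contains $X$ and all the nodes. Dyadic cubes are obtained by repeated bisection of $Q_0$, which we translate so that their boundaries are $\mu$-negligible. A step function is one that is constant on the cubes of some generation. Fix a countable dense set $\Sc\subset C(\Ss)$ containing $0$, and let $\Tc$ be the set of step functions $\vp:Q_0\to\Sc$, regarded as functions of $(x,v)$. For bounded $\vp$, put
\[
F_\vp\Ep(\xi)=I_0\Ep(\xi)-\langle\vp,\xi\rangle_\ep .
\]
We write $F_\vp\Ep(\xi;Q)$ for the same sum restricted to the set $E\Ep(Q)$ of arcs with both ends in $Q$. For $s\in\Sc$, $K\in\Kc$ and $\delta>0$, the cell problem is
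\begin{equation}\label{cell}
m\Ep(Q,s,K,\delta)=\min\left\{F_s\Ep(\xi;Q):\ \begin{array}{l}\xi\ge0,\quad\tau_\xi(\sigma)\ge h_K(y-x)-\delta\\ \text{for all paths $\sigma$ in $Q$, from any $x$ to any $y$}\end{array}\right\}.
\end{equation}

\begin{lemme}\label{lemcell}
Under Assumptions \ref{A1} and \ref{A3}, there is a subsequence along which \eqref{cell} converges for all dyadic $Q$, $s\in\Sc$, $K\in\Kc$ and rational $\delta>0$. For any such subsequence there are functions $\Hc_s(x,K)$, measurable in $x$, convex and nondecreasing in $K$, such that
\[
m(Q,s,K):=\sup_{\delta}\lim_{\ep\to0}m\Ep(Q,s,K,\delta)=\int_Q\Hc_s(x,K)\,d\mu .
\]
Moreover, with $C$ depending on $s$,
\begin{equation}\label{Hlip}
\begin{gathered}
-C\le\Hc_s(x,K)\le C(1+|K|^p),\\
|\Hc_s(x,K)-\Hc_s(x,K')|\le C(1+|K|+|K'|)^{p-1}d_H(K,K').
\end{gathered}
\end{equation}
\end{lemme}

This is proved in Subsection \ref{sscell}. The function $s$ is a multiplier for the mean of the metric in each direction. We therefore define, for $\bar\xi\in L^p_+(\theta_x)$,
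\[
\Hc(x,\bar\xi,K)=\sup_{s\in\Sc}\Big\{\int s\bar\xi\,d\theta_x+\Hc_s(x,K)\Big\}\ \ge\ \Hc_0(x,K)\ \ge\ 0,
\]
and $I_0(\xi,K)=\int\Hc(x,\xi(x,\cdot),K(x))\,d\mu$. The limit functional is
\begin{equation}\label{J}
J(\xi)=\inf\{I_0(\xi,K)-I_1(K):\ K\in\Kc^p,\ I_0(\xi,K)<\infty\}.
\end{equation}

For $\vp\in\Tc$ put $F_\vp(K)=\int\Hc_{\vp(x,\cdot)}(x,K(x))\,d\mu$. Then
\begin{equation}\label{sup}
I_0(\xi,K)=\sup_{\vp\in\Tc}\{\langle\vp,\xi\rangle+F_\vp(K)\}.
\end{equation}
Indeed, monotone convergence reduces the supremum defining $\Hc$ to finitely many $s$, and the sets on which each of them is optimal can be approximated in measure by unions of dyadic cubes.

For $K=\{0\}$ the path constraint in \eqref{cell} is void. Testing with continuous metrics and using density, we obtain from \eqref{sup}
\begin{equation}\label{finite}
I_0(\xi,\{0\})\le\Lambda\int(1+\xi^p)\,d\theta,\qquad I_0(0,\{0\})=0 .
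\end{equation}
In particular $J<+\infty$.

\subsection{The $\Gamma$-convergence result}

\begin{theo}\label{main}
Let $1<p<\infty$, let Assumptions \ref{A1}--\ref{A3} hold, and restrict $\ep$ to a subsequence as in Lemma \ref{lemcell}. Then, for every family of transport plans satisfying Assumption \ref{A4}, the functionals $J\Ep$ $\Gamma$-converge to $J$ if and only if \eqref{U} holds.
\end{theo}

Neither the subsequence nor $\Hc$ depends on the demand. A subsequence cannot be avoided, since the hypotheses allow one to alternate between two different families of costs.

\begin{coro}\label{coro}
In the setting of Theorem \ref{main}, assume \eqref{U}. Then
\[
\min J\Ep\ \longrightarrow\ \min J=\min_{K\in\Kc^p}\Big\{\int\Hc_0(x,K(x))\,d\mu-\int c_K\,d\gamma\Big\}.
\]
The equilibrium metrics are relatively compact, and their cluster points minimize $J$.
\end{coro}

\begin{proof}
Assumption \ref{A3} and Lemma \ref{lemU} give, for small $\ep$,
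\begin{equation}\label{coer}
J\Ep(\xi)\ge\tfrac\lambda2\|\xi\|_{\ep,p}^p-C.
\end{equation}
Since $J\Ep(0)=0$, minimizers exist and are bounded. Lemma \ref{lemV} below, with $\vp=0$, gives
\[
\limsup_\ep\min J\Ep\le\inf_K\{F_0(K)-I_1(K)\}\le\inf J.
\]
Along any subsequence on which minimizers converge to some $\xi$, Subsection \ref{ssinf} provides $K$ with $I_0(\xi,K)-I_1(K)\le\liminf\min J\Ep$. The left side is at least $J(\xi)$ and at least $F_0(K)-I_1(K)$. All these inequalities are therefore equalities.
\end{proof}

\section{Proof of the theorem}

By convexity and Assumption \ref{A3}, the slopes of $H_a$ at $t$ lie between $0$ and $C(1+t)^{p-1}$. Hence, with $C$ depending on $\sup|\vp|$,
\begin{equation}\label{Flip}
\begin{gathered}
\tfrac\lambda2t^p-C\le H_a(t)-\vp t\le C(1+t^p),\\
|F_\vp\Ep(\xi)-F_\vp\Ep(\xi')|\le C\|1+\xi+\xi'\|_{\ep,p}^{p-1}\|\xi-\xi'\|_{\ep,p}.
\end{gathered}
\end{equation}
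The same holds with all sums restricted to a set of arcs. Given a generation of cubes, we call an arc \emph{crossing} if its ends lie in different cubes. The total volume of the crossing arcs tends to $0$, and that of $E\Ep(Q)$ tends to $\mu(Q)$.

\subsection{The cell problems}\label{sscell}

Let $w(Q)$ be the total volume of $E\Ep(Q)$. The constant metric $C_0|K|$ is admissible in \eqref{cell}. So the minimum is attained and lies between $-Cw(Q)$ and $C(1+|K|^p)w(Q)$, and minimizers satisfy
\begin{equation}\label{minb}
\sum_{a\in E\Ep(Q)}w_a\xi_a^p\le C(1+|K|^p)\,w(Q).
\end{equation}
If $\xi$ is admissible for $K$, then $\xi+C_0d_H(K,K')$ is admissible for $K'$. By \eqref{Flip} and \eqref{minb},
\begin{equation}\label{mlip}
|m\Ep(Q,s,K,\delta)-m\Ep(Q,s,K',\delta)|\le C(1+|K|+|K'|)^{p-1}d_H(K,K')\,w(Q).
\end{equation}
Since $\Kc$ is separable, a diagonal argument gives the subsequence of Lemma \ref{lemcell}, and $m$ is well defined. It is nondecreasing in $K$, and it is convex in $K$ because $h_K$ is affine in $K$.

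The next lemma joins the solutions of different cell problems.

\begin{lemme}\label{glue}
Let $\vp\in\Tc$, $K:Q_0\to\Kc$ and $\zeta_1,\dots,\zeta_n:Q_0\to\RR^d$ be constant on the cubes $Q_j$ of one generation, with values $s_j$, $K_j$ and $\zeta_{ij}\in K_j$. Let $\psi_1,\dots,\psi_n\in C^1(\RR^d)$ and $\beta=C_0\max_i|\nabla\psi_i-\zeta_i|$. There are metrics $\xi\Ep$ and functions $\omega_i\Ep$ on the nodes such that:
\begin{enumerate}
\item $\omega_i\Ep\to0$ uniformly, and $D(\psi_i+\omega_i\Ep)\le\xi\Ep+\beta$;
\item $F_\vp\Ep(\xi\Ep;Q_j)\to m(Q_j,s_j,K_j)$, and $\limsup\|\xi\Ep\|_{\ep,p}^p\le C\int(1+|K|^p)\,d\mu$ with $C$ as in \eqref{minb};
\item on crossing arcs $\xi\Ep$ is uniformly bounded, and the $\omega_i\Ep$ vanish at both ends.
\end{enumerate}
\end{lemme}

\begin{proof}
Choose $\delta_\ep\to0$ so slowly that $m\Ep(Q_j,s_j,K_j,\delta_\ep)\to m(Q_j,s_j,K_j)$ for all $j$. Let $\bar\xi$ be a corresponding minimizer on each $E\Ep(Q_j)$, and $0$ on crossing arcs. For a node $y\in Q_j$ put
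\[
\bar\omega_i(y)=\inf\{\tau_{\bar\xi}(\sigma)-\zeta_{ij}\cdot(y-x):\ \sigma\text{ is a path in $Q_j$ from some $x$ to $y$}\}.
\]
Then $-\delta_\ep\le\bar\omega_i\le0$. Appending an arc to $\sigma$ shows that $D_a\bar\omega_i\le\bar\xi_a-\zeta_{ij}\cdot e_a/\ell_a$ on $E\Ep(Q_j)$. Let
\[
\chi(x)=\min\Big\{1,\ \delta_\ep^{-1/2}\Big(\dist\big(x,{\textstyle\bigcup_j}\partial Q_j\big)-\max_a|e_a|\Big)_+\Big\},\qquad\omega_i\Ep=\chi\bar\omega_i .
\]
The function $\chi$ vanishes at both ends of each crossing arc. We have $D_a\omega_i\Ep=\chi(a^-)D_a\bar\omega_i+\bar\omega_i(a^+)D_a\chi$, and the last term is at most $C_0\delta_\ep^{1/2}$. With $R=\max_j|K_j|$, we obtain on every arc
\[
D_a(\psi_i+\omega_i\Ep)\le\bar\xi_a+\beta(a^-)+C_0R(1-\chi(a^-))+\eta_\ep ,
\]
where $0\le\eta_\ep\to0$. Set $\xi\Ep=\bar\xi+C_0R(1-\chi)+\eta_\ep$. As $\mu(\partial Q_j)=0$, we have $\|\xi\Ep-\bar\xi\|_{\ep,p}\to0$. Thus 2 follows from \eqref{Flip} and \eqref{minb}.
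\end{proof}

\begin{proof}[End of the proof of Lemma \ref{lemcell}]
Let $Q_j$ be the children of $Q$. Restricting a minimizer to each $Q_j$ and discarding the crossing arcs gives $m(Q,s,K)\ge\sum_jm(Q_j,s,K)$.

For the opposite inequality, \eqref{mlip} allows us to assume $K=\conv\{0,\zeta_1,\dots,\zeta_n\}$. Apply Lemma \ref{glue} with constant data and $\psi_i(x)=\zeta_i\cdot x$, so that $\beta=0$. By \eqref{pot}, for each $\delta>0$ the metric $\xi\Ep$ is eventually admissible for $m\Ep(Q,s,K,\delta)$. Its cost in $Q$ tends to $\sum_jm(Q_j,s,K)$.

Hence $m$ is additive. Let $Q^k(x)$ be the cube of generation $k$ containing $x$. The ratios $m(Q^k(x),s,K)/\mu(Q^k(x))$ are defined outside a fixed $\mu$-null set and form a bounded martingale. Define $\Hc_s(x,K)$ as their upper limit. The martingale convergence theorem gives the integral formula. Convexity, monotonicity and the bounds \eqref{Hlip} pass to the upper limit.
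\end{proof}

\subsection{The $\Gamma$-liminf inequality}\label{ssinf}

Assume \eqref{U} and let $\xi\Ep\to\xi$. We first pass to a subsequence along which $J\Ep(\xi\Ep)$ tends to its lower limit, after which we may extract freely. Write $T=T_{\xi\Ep}$.

We say that $z\in\Gc$ is an \emph{asymptotic gradient} of a family $u\Ep:N\Ep\to\RR$ if for each $\eta>0$ there is $\psi\in C^1(\RR^d)$ with
\begin{equation}\label{ag}
\|\nabla\psi-z\|_{L^p(\mu)}\le\eta,\qquad\limsup_\ep\|u\Ep-\psi\|_{L^1(\mu\Ep)}\le\eta .
\end{equation}
The following lemma takes the place of the discrete Morrey inequality.

\begin{lemme}\label{lempot}
Along a subsequence, there are $\rho\in L^p(\mu)$ and, for each $r\in\{2^{-k}:k\ge0\}$, a finite number of families $u_{r,j}\Ep$ and sets $Z_r\Ep\subset N\Ep$ such that, with $C$ independent of $r$:
\begin{enumerate}
\item $Du_{r,j}\Ep\le\xi\Ep$, and $u_{r,j}\Ep$ has an asymptotic gradient $z_{r,j}$ with $|z_{r,j}|\le C\rho$;
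\item $\limsup_\ep\mu\Ep(Z_r\Ep)\le C\sqrt r$, and $T(x,y)\le\max_j\Delta u_{r,j}\Ep(x,y)+\sqrt r$ whenever $x\notin Z_r\Ep$.
\end{enumerate}
\end{lemme}

\begin{proof}
Since $p/p_0>1$, we may assume that $\sum_aw_a(\xi_a\Ep)^{p_0}\delta_{a^-}$ converges weakly to $\rho_0\mu$ with $\rho_0\in L^{p/p_0}(\mu)$. Let $\rho^{p_0}$ be the centered maximal function of $\rho_0$ with respect to $\mu$. The maximal theorem gives $\rho\in L^p(\mu)$. The round-trip time $S(x,y)=T(x,y)+T(y,x)$ is a pseudodistance. By Assumption \ref{A2} and doubling, every ball $B$ of radius $r$ centered in $X$ satisfies
\begin{equation}\label{P}
\limsup_\ep\iint_{B\times B}S\,d\mu\Ep d\mu\Ep\le Cr\mu(B)^2\inf_{B\cap X}\rho .
\end{equation}

\textbf{Step 1:} The potentials. Take a maximal $r$-separated subset $\{x_{r,j}\}$ of $X$ and put $B_{r,j}=B(x_{r,j},3r)$. These balls have bounded overlap and cover $N\Ep$ for small $\ep$. As $\liminf\mu\Ep(B_{r,j})\ge\mu(B_{r,j})$, \eqref{P} provides nodes $o_{r,j}\in B_{r,j}$, depending on $\ep$, with
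\begin{equation}\label{hub}
\limsup_\ep\int_{B_{r,j}}S(o_{r,j},\cdot)\,d\mu\Ep\le Cr\mu(B_{r,j})\inf_{B_{r,j}\cap X}\rho .
\end{equation}
The sum over $j$ of the right sides is at most $Cr$. Put
\[
u_{r,j}\Ep=T(o_{r,j},\cdot),\qquad Z_r\Ep=\{x\in N\Ep:\min_jS(o_{r,j},x)>\sqrt r\}.
\]
Statement 2 follows from Markov's inequality and from
\[
T(x,y)\le T(x,o_{r,j})+T(o_{r,j},y)=S(o_{r,j},x)+\Delta u_{r,j}\Ep(x,y).
\]

\textbf{Step 2:} Their gradients. Let $o\in B$ and $o'\in B'$ be two of the chosen nodes, with their balls. Average the inequality $S(o,o')\le S(o,y)+S(y,y')+S(y',o')$ over $y\in B$ and $y'\in B'$. By \eqref{hub}, and \eqref{P} on a ball containing $B\cup B'$, the time $S(o,o')$ is bounded in $\ep$. After a diagonal extraction all the times $T(o,o')$ converge. If $x\in X\cap B_{r,j}\cap B_{r,l}$, the same argument with the ball $B(x,6r)$ gives
\begin{equation}\label{hubs}
\limsup_\ep S(o_{r,j},o_{r,l})\le Cr\rho(x).
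\end{equation}

Let $u\Ep$ be any one of the potentials, so that $|\Delta u\Ep|\le S$. For each $r$ take smooth functions $\chi_{r,j}\ge0$ supported in $B_{r,j}$, with sum $1$ near $X$ and with $|\nabla\chi_{r,j}|\le C/r$ on $X$. Put
\[
\psi_r=\sum_j\big(\lim_\ep u\Ep(o_{r,j})\big)\chi_{r,j}.
\]
By \eqref{hub}, $\limsup_\ep\|u\Ep-\psi_r\|_{L^1(\mu\Ep)}\le Cr$. By \eqref{hubs} and $\sum_j\nabla\chi_{r,j}=0$, we have $|\nabla\psi_r|\le C\rho$ on $X$. Let $z$ be a weak cluster point of $\nabla\psi_r$ in $L^p(\mu)$ as $r\to0$. Then $|z|\le C\rho$. By Mazur's lemma, a convex combination of functions $\psi_r$ with small $r$ satisfies \eqref{ag}.
\end{proof}

Enumerate all these potentials and gradients as $(u_i\Ep,z_i)_{i\ge1}$, and define
\begin{equation}\label{K}
K_n(x)=\conv\{0,z_1(x),\dots,z_n(x)\},\qquad K(x)=\overline{\textstyle\bigcup_nK_n(x)}.
\end{equation}
Since $|K|\le C\rho$, we have $K\in\Kc^p$ and $d_H(K_n,K)\to0$ in $L^p(\mu)$. The next two lemmas give $\liminf J\Ep(\xi\Ep)\ge I_0(\xi,K)-I_1(K)\ge J(\xi)$, as required.

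\begin{lemme}
One has $\liminf I_0\Ep(\xi\Ep)\ge I_0(\xi,K)$.
\end{lemme}

\begin{proof}
For $\vp\in\Tc$ we have $\langle\vp,\xi\Ep\rangle_\ep\to\langle\vp,\xi\rangle$, because $\vp$ is bounded and continuous $\theta$-almost everywhere. By \eqref{sup} and \eqref{Hlip}, it suffices to prove $\liminf F_\vp\Ep(\xi\Ep)\ge F_\vp(K_n)$ for fixed $\vp$ and $n$.

Let $\zeta_1,\dots,\zeta_n$ be step vector fields, and put $K'=\conv\{0,\zeta_1,\dots,\zeta_n\}$ and $R=\sup|K'|$. Choose a generation $(Q_j)$ on which $\vp,K',\zeta_i$ have constant values $s_j,K_j',\zeta_{ij}$. Fix a rational $\delta>0$ and $\eta>0$, and take $\psi_i$ satisfying \eqref{ag} for $(u_i\Ep,z_i)$. Let $\omega_i$ be the truncation of $u_i\Ep-\psi_i$ to $[-\delta/2,\delta/2]$. Let $Z$ be the set of nodes where one of these $n$ truncations is active. Then $\limsup\mu\Ep(Z)\le2n\eta/\delta$.

On each arc, $D_a\omega_i=tD_a(u_i\Ep-\psi_i)$ for some $t\in[0,1]$, and $t=1$ if $a$ has no end in $Z$. Hence, on $E\Ep(Q_j)$,
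\[
\zeta_{ij}\cdot e_a/\ell_a+D_a\omega_i\le\xi_a\Ep+\beta_a,
\]
where
\[
\beta_a=C_0\max_i|\nabla\psi_i-\zeta_i|(a^-)+C_0R\,\mathbf 1_{\{a\text{ has an end in }Z\}}+o(1).
\]
Summing along paths, and using $|\Delta\omega_i|\le\delta$, we see that $\xi\Ep+\beta$ is admissible for each of the problems $m\Ep(Q_j,s_j,K_j',\delta)$. Therefore
\[
\sum_jm\Ep(Q_j,s_j,K_j',\delta)\le F_\vp\Ep(\xi\Ep+\beta)+o(1).
\]
The arcs with an end in $Z$ have total volume at most $2\mu\Ep(Z)$, so
\[
\limsup_\ep\|\beta\|_{\ep,p}\le C\sum_{i\le n}\|z_i-\zeta_i\|_{L^p(\mu)}+Cn\eta+CR(n\eta/\delta)^{1/p}.
\]
We conclude by \eqref{Flip} and \eqref{Hlip}, letting successively $\ep\to0$, $\eta\to0$, $\delta\to0$ and $\zeta_i\to z_i$ in $L^p(\mu)$.
\end{proof}

\begin{lemme}\label{lemI1}
One has $\limsup I_1\Ep(\xi\Ep)\le I_1(K)$.
\end{lemme}

\begin{proof}
Fix $r$. By \eqref{ag} there are $\psi_j\in C^1(\RR^d)$ with
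\[
\sum_j\|\nabla\psi_j-z_{r,j}\|_{L^p(\mu)}\le r,\qquad\limsup_\ep\sum_j\|u_{r,j}\Ep-\psi_j\|_{L^1(\mu\Ep)}\le r .
\]
Put
\[
Z=Z_r\Ep\cup\{\max_j|u_{r,j}\Ep-\psi_j|>\sqrt r\},\qquad\Psi=\max_j(\Delta\psi_j)_+,\qquad\beta=\xi\Ep+\max_j|D\psi_j| .
\]
Then $\limsup\mu\Ep(Z)\le C\sqrt r$, and $T\le\Psi+3\sqrt r$ for pairs of nodes outside $Z$. Since $|z_{r,j}|\le C\rho$, we also have $\limsup\|\beta\|_{\ep,p}\le C$ with $C$ independent of $r$.

Let $\beta'$ equal $\beta$ on the arcs with an end in $Z$, and $0$ elsewhere. We claim that every path $\sigma$ from $x$ to $y$ satisfies
\begin{equation}\label{trim}
T(x,y)\le\Psi(x,y)+3\sqrt r+\tau_{\beta'}(\sigma).
\end{equation}
This is clear if all its nodes are in $Z$. Otherwise let $x'$ and $y'$ be its first and last nodes outside $Z$. Every arc before $x'$ or after $y'$ has an end in $Z$. The sum of $\ell_a\xi_a\Ep$ over these arcs bounds $T(x,y)-T(x',y')$. The sum of $\ell_a\max_j|D_a\psi_j|$ over them bounds $\Psi(x',y')-\Psi(x,y)$. This proves \eqref{trim}.

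Integrate \eqref{trim} against a routing of intensity $f$. For every $L$,
\[
I_1\Ep(\xi\Ep)\le\int\Psi\,d\gamma\Ep+C\sqrt r+\|\beta\|_{\ep,p}\big(\|(f-L)_+\|_{\ep,q}+L(2\mu\Ep(Z))^{1/q}\big).
\]
The function $\Psi$ is continuous, and $\int\Psi\,d\gamma\le I_1(K)+Cr$ by \eqref{adm}. Minimize over $f$, then let $\ep\to0$, $r\to0$ and finally $L\to\infty$, using \eqref{U}.
\end{proof}

\subsection{The $\Gamma$-limsup inequality}\label{sssup}

We still assume \eqref{U}. We first build good metrics with no constraint on their weak limit, and then impose the limit by duality. For bounded $\vp$ put
\[
V\Ep(\vp)=\min_{\xi'\ge0}\{J\Ep(\xi')-\langle\vp,\xi'\rangle_\ep\}.
\]
By \eqref{coer}, the $V\Ep$ are uniformly bounded and uniformly Lipschitz, for the supremum norm, on bounded sets of functions $\vp$.

\begin{lemme}\label{lemV}
For $\vp\in\Tc$ and $K\in\Kc^p$, one has $\limsup V\Ep(\vp)\le F_\vp(K)-I_1(K)$. In particular $I_1(K)$ is finite and $J$ is bounded below.
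\end{lemme}

\begin{proof}
Fix $z_1,\dots,z_n\in\Gc_K$ and $\eta\in(0,1)$. Choose $\psi_i\in C^1(\RR^d)$, step vector fields $\zeta_i'$ and a step field $K'$ such that $\nabla\psi_i-z_i$, $\zeta_i'-z_i$ and $d_H(K,K')$ all have norm at most $\eta/n$ in $L^p(\mu)$. Let $\zeta_i$ be the projection of $\zeta_i'$ on $K'$. Projections are $1$-Lipschitz, so $|\zeta_i-z_i|\le|\zeta_i'-z_i|+d_H(K,K')$.

Apply Lemma \ref{glue} to $\vp,K',\zeta_i,\psi_i$. We have $\lim\|\beta\|_{\ep,p}=\|\beta\|_{L^p(\mu)}\le C\eta$. By \eqref{Flip} and \eqref{Hlip},
\[
\limsup F_\vp\Ep(\xi\Ep+\beta)\le F_\vp(K)+C\eta .
\]
By \eqref{pot}, $T_{\xi\Ep+\beta}\ge\max_i\Delta\psi_i-o(1)$ uniformly. Thus
\[
\liminf I_1\Ep(\xi\Ep+\beta)\ge\int\max_i[z_i]\,d\gamma-C\eta .
\]
It remains to let $\eta\to0$ and take the supremum over $z_1,\dots,z_n$.
\end{proof}

Fix $\xi\in L^p_+(\theta)$. By Lemma \ref{lemV} and \eqref{sup},
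\begin{equation}\label{V}
\limsup_\ep V\Ep(\vp)+\langle\vp,\xi\rangle\le J(\xi)
\end{equation}
for all $\vp\in\Tc$. By the Lipschitz bound, \eqref{V} also holds for $\vp\in C(\overline{Q_0}\times\Ss)$, uniformly on compact subsets of this space. Let $(\vp_l)$ be a dense sequence in it, and set
\[
P_k\Ep(\xi')=J\Ep(\xi')+k\sum_{l\le k}\big|\langle\vp_l,\xi'\rangle_\ep-\langle\vp_l,\xi\rangle\big| .
\]
Since $J\Ep$ is convex, the minimax theorem gives
\[
\min P_k\Ep=\max\Big\{V\Ep(\vp)+\langle\vp,\xi\rangle:\ \vp=\sum_{l\le k}t_l\vp_l,\ |t_l|\le k\Big\}.
\]
Hence $\limsup_\ep\min P_k\Ep\le J(\xi)$ for each $k$. The same is then true with $k=k(\ep)$ tending to infinity slowly enough. Let $\xi\Ep$ minimize $P_{k(\ep)}\Ep$. As $J(\xi)<\infty$, \eqref{coer} shows that both $\|\xi\Ep\|_{\ep,p}$ and the penalty term are bounded. Therefore $\xi\Ep\to\xi$ and $\limsup J\Ep(\xi\Ep)\le J(\xi)$.

\subsection{Necessity of the condition on the transport plans}

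We first show that $J(0)=0$ under Assumptions \ref{A1}--\ref{A4}, without using \eqref{U}. Suppose that $I_0(0,K)<\infty$. Let $z\in\Gc_K$, and take $\psi_k\in C^1(\RR^d)$ with $\nabla\psi_k\to z$ in $L^p(\mu)$.

By Lemma \ref{lemU}, the part of the theorem already proved applies to the plans $t\mu\Ep\otimes\mu\Ep$, for any $t>0$, and their $\Gamma$-limit is nonnegative at $0$. Thus
\[
I_0(0,K)\ge t\lim_k\iint(\Delta\psi_k)_+\,d\mu\,d\mu\qquad\text{for all }t>0 .
\]
So the limit is zero, and after subtracting constants $\psi_k\to0$ in $L^1(\mu)$. For each $\delta>0$, the gradients of $\delta\tanh(\psi_k/\delta)$ then still converge to $z$ in $L^p(\mu)$. Hence $|[z]|\le2\delta$ $\gamma$-almost everywhere. We conclude that $I_1(K)=0$, and \eqref{finite} gives $J(0)=0$.

Now suppose that $J\Ep$ $\Gamma$-converges to $J$, and let $\xi\Ep\to0$. Assumption \ref{A3} implies $H_a(t)\le2\Lambda(t+t^p)$. So for each $t>0$,
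\[
0\le\liminf J\Ep(t\xi\Ep)\le Ct^p-t\limsup I_1\Ep(\xi\Ep).
\]
Dividing by $t$ and letting $t\to0$ gives $I_1\Ep(\xi\Ep)\to0$. By Lemma \ref{lemU} this is \eqref{U}, and Theorem \ref{main} is proved. \qed

\begin{Rem}\label{whole}
If all subsequences in Lemma \ref{lemcell} give the same functions $\Hc_s$, no extraction is needed. Indeed, the $\Gamma$-liminf inequality and Lemma \ref{lemV} then hold along the whole sequence, and the rest of the proof is unchanged.
\end{Rem}

\section{Uniform networks and explicit limits}

Let $\Omega$ be a bounded connected Lipschitz domain. We call the networks \emph{uniform} if there is $C_1$ such that:
\begin{itemize}
\item $\ell_a/\ep$ and $w_a/\ep^d$ lie in $[1/C_1,C_1]$, $|e_a|\le C_1\ep$, and degrees are at most $C_1$;
\item nodes are $\ep/C_1$-separated, and $d_H(N\Ep,\Ob)\le C_1\ep$;
\item from any node $x$ to any node $y$ there is a path with at most $C_1|x-y|/\ep$ arcs.
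\end{itemize}
This is our version of the regular meshes of \cite{H}, with no condition on directions. The cartesian, triangular and hexagonal networks formed by the cells that meet $\Ob$ are uniform. Counting arcs shows that Assumption \ref{A1} holds along a subsequence, which we fix, with $\mu$ comparable to Lebesgue measure on $\Omega$.

\subsection{The condition on the transport plans}

For distinct nodes $x,y$ and a constant $A$, define functions on arcs by
\[
k_{x,y}(a)=\sum_{o\in\{x,y\}}\frac{\mathbf 1_{\{|a^--o|\le A|x-y|\}}}{(|a^--o|+\ep)^{d-1}},\qquad W\Ep=\int_{x\ne y}k_{x,y}\,d\gamma\Ep(x,y).
\]

\begin{theo}\label{thunif}
Uniform networks satisfy Assumption \ref{A2} with $p_0=1$. If $A$ is large enough in terms of $\Omega$ and $C_1$, a weakly convergent family of plans satisfies \eqref{U} if and only if
\begin{equation}\label{W}
\lim_{L\to\infty}\limsup_{\ep\to0}\|(W\Ep-L)_+\|_{\ep,q}=0 .
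\end{equation}
This holds if the marginals of $\gamma\Ep$ give mass at most $Cr^\alpha$ to all balls of radius $r\ge\ep$, where $\alpha\ge0$ and $\alpha>d-p$. In particular it always holds when $p>d$.
\end{theo}

\begin{proof}
\textbf{Step 1:} We show that
\begin{equation}\label{ker}
T_\xi(x,y)\le C\langle k_{x,y},\xi\rangle_\ep .
\end{equation}
Take $\bar x,\bar y\in\Ob$ within $C_1\ep$ of $x,y$. If $|\bar x-\bar y|\le\ep$, a path with a bounded number of arcs gives \eqref{ker}.

Otherwise we use a pencil of curves, as in \cite{S}. This is a random curve from $\bar x$ to $\bar y$ in $\Ob\cap B(\bar x,C|\bar x-\bar y|)$ whose expected length measure is at most $C(|z-\bar x|^{1-d}+|z-\bar y|^{1-d})\,dz$. In a half-space, one takes two segments meeting at a uniform point of a nearby ball of radius comparable to $|\bar x-\bar y|$. Bi-Lipschitz charts transfer this to close pairs of points in $\Ob$. Distant pairs are joined through a bounded number of intermediate points, each uniform in a ball of fixed size.

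Cut the curve into pieces of length between $\ep$ and $2\ep$. Replace the cut points by nearby nodes, and join consecutive nodes by paths with a bounded number of arcs. Then $T_\xi(x,y)\le C\sum_a\xi_al_a$, where $l_a$ is the length of the curve in $B(a^-,C\ep)$. Taking expectations gives \eqref{ker}.

For a ball $B$ of radius $r$ and small $\ep$, we have $\int_B(|z-x|+\ep)^{1-d}d\mu\Ep(x)\le Cr$ for all $z$. Integrating \eqref{ker} over $B\times B$ therefore gives Assumption \ref{A2} with $p_0=1$.

\textbf{Step 2:} Let $(M\xi)_a=\sup_{r\ge\ep}r^{-d}\sum_{|b^--a^-|\le r}w_b\xi_b$. We show that
\begin{equation}\label{ker2}
\langle k_{x,y},\xi\rangle_\ep\le C\,T_{M\xi}(x,y).
\end{equation}
Put $R=|x-y|\ge\ep/C_1$ and let $\sigma$ go from $x$ to $y$. For each $t\in[0,R)$ it contains an arc with $|a^--x|\le t<|a^+-x|$. For this arc,
\[
(M\xi)_a\ge c\,(t+\ep)^{-d}\sum_{|b^--x|\le2At}w_b\xi_b .
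\]
A given arc serves for an interval of $t$ of length at most $C\ell_a$. So $C\tau_{M\xi}(\sigma)$ bounds the integral of the right side over $[0,R)$. If $t_b=|b^--x|\le AR$, the coefficient of $w_b\xi_b$ in that integral is $c\int_{t_b/2A}^R(t+\ep)^{-d}dt\ge c'(t_b+\ep)^{1-d}$. The same argument around $y$ completes the proof of \eqref{ker2}.

\textbf{Step 3:} We now have $cI_1\Ep(\xi)\le\langle W\Ep,\xi\rangle_\ep\le CI_1\Ep(M\xi)$. The maximal theorem, applied to $\sum_b\xi_b\mathbf 1_{B(b^-,\ep)}$, gives $\|M\xi\|_{\ep,t}\le C_t\|\xi\|_{\ep,t}$ for $t>1$. Hence $\xi\Ep\to0$ implies $M\xi\Ep\to0$. By Lemma \ref{lemU}, \eqref{U} holds if and only if $\langle W\Ep,\xi\Ep\rangle_\ep\to0$ whenever $\xi\Ep\to0$. The proof of that lemma, with $\{W\Ep\}$ in place of $\Fc\Ep$, shows that this is equivalent to \eqref{W}.

Finally, let $\nu\Ep$ be the sum of the marginals. Then $W_a\Ep\le C\sum_rr^{1-d}\nu\Ep(B(a^-,r))$, summed over $r=2^k\ep\le C$ with $k\ge0$. Under the stated bound on $\nu\Ep$, the term of index $r$ satisfies $\|\cdot\|_{\ep,t}^t\le Cr^{t-(d-\alpha)(t-1)}$. The exponent is positive for $t=q$, hence for some $t>q$. For that $t$ the norms $\|W\Ep\|_{\ep,t}$ are bounded, and \eqref{W} follows.
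\end{proof}

For $p<d$, weak convergence of the plans and boundedness of the costs do not suffice. Adding the mass $\ep^{d/p-1}$ between two adjacent nodes preserves both properties and destroys \eqref{W}.

\subsection{Balanced networks}

Assume now that $\ell_a=|e_a|$ and $H_a=H(a^-,v_a,\cdot)$, where $H$ is continuous and each $H(x,v,\cdot)$ satisfies Assumption \ref{A3}. The natural candidate for the limit is
\begin{gather*}
J_*(\xi)=\int H(x,v,\xi)\,d\theta-I_1(K_\xi),\\
K_\xi(x)=\{\zeta:\zeta\cdot v\le\xi(x,v)\text{ for }\theta_x\text{-a.e. }v\}.
\end{gather*}
Note that the definition of $I_1$ makes sense for any field of closed convex sets containing $0$. In the setting of \cite{BC,H}, this is their functional, with the travel time written as the largest subsolution (compare \cite[Lemma 4.3]{H}).

We call the networks \emph{balanced} if there are continuous fields $v_1,\dots,v_n$ and partitions $E\Ep=E_1\Ep\cup\dots\cup E_n\Ep$ such that, locally uniformly in $\Omega$, $v_a-v_k(a^-)\to0$ on $E_k\Ep$ and
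\begin{equation}\label{bal}
\sum_{a\in E_k\Ep,\ a^+=x}\frac{w_a}{\ell_a}-\sum_{a\in E_k\Ep,\ a^-=x}\frac{w_a}{\ell_a}=O(\ep^d).
\end{equation}
We call them \emph{periodic} if they are subnetworks of $\ep\Nc$, for a fixed periodic weighted network $\Nc$ with volumes multiplied by $\ep^d$, and eventually coincide with $\ep\Nc$ on each compact subset of $\Omega$.

\begin{theo}\label{thbal}
For uniform balanced networks, $J=J_*$ for all plans satisfying Assumption \ref{A4} and \eqref{U}. Conversely, uniform periodic networks for which $J=J_*$ for all such plans are balanced.
\end{theo}

\begin{proof}
\textbf{1.)} The inequality $J\le J_*$ always holds. Take $z_1,\dots,z_l\in\Gc_{K_\xi}$, functions $\psi_i\in C^1$ with $\nabla\psi_i$ close to $z_i$, and a continuous $\xi'\ge0$ close to $\xi$, all in $L^p$. Then $\xi''=\max\{\xi',\max_i\nabla\psi_i\cdot v\}$ is continuous and close to $\xi$ in $L^p(\theta)$, and $D\psi_i\le\xi''+o(1)$. By \eqref{pot},
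\[
\limsup J\Ep(\xi''+o(1))\le\int H(x,v,\xi'')\,d\theta-\int\max_i\Delta\psi_i\,d\gamma .
\]
A diagonal argument and the $\Gamma$-liminf inequality give $J(\xi)\le J_*(\xi)$.

\textbf{2.)} Suppose that the networks are balanced, and let $\xi\Ep\to\xi$ with $J\Ep(\xi\Ep)\to J(\xi)$. For continuous $\vp$, Young's inequality gives $\liminf I_0\Ep(\xi\Ep)\ge\int(\vp\xi-H^*(x,v,\vp))\,d\theta$. The supremum of the right side over $\vp$ is $\int H(x,v,\xi)\,d\theta$. By Lemma \ref{lemI1}, it remains to show that the field \eqref{K} is contained in $K_\xi$.

Let $Du\Ep\le\xi\Ep$, and let $z$ and $\psi$ be as in \eqref{ag}. For $0\le\chi\in C_c^1(\Omega)$, summation by parts and \eqref{bal} give
\[
\Big|\sum_{a\in E_k\Ep}w_a\chi(a^-)D_a(u\Ep-\psi)\Big|\le C_\chi\|u\Ep-\psi\|_{L^1(\mu\Ep)} .
\]
Hence $\liminf\sum_{a\in E_k\Ep}w_a\chi(a^-)(\xi_a\Ep-D_a\psi)\ge-C_\chi\eta$. Given $0\le\vp\in C_c(\Omega\times\Ss)$, use this with $\chi$ uniformly close to $\vp(\cdot,v_k(\cdot))$ and sum over $k$. Let $\eta\to0$, and then improve the approximation. We obtain $\int\vp\,(\xi-z\cdot v)\,d\theta\ge0$, so $z\in K_\xi$ almost everywhere.

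\textbf{3.)} In the periodic case, partition the arcs by direction. Suppose that the left side of \eqref{bal} is nonzero in $\Nc$ for a direction $v$ and a node $x_0$. Let $\omega$ be the indicator function of the orbit of $x_0$, or its negative. With the right sign, the weighted mean of $D\omega$ over the arcs of direction $v$ is negative.

Take $R\ge\max|D\omega|$ and transfer the periodic metric $(Rv\cdot v_a+D_a\omega)_+$ to $\ep\Nc$. The resulting metrics $\xi\Ep$ converge to a function $\xi$ of the direction alone, with $\xi(v)<R$. By \eqref{pot}, applied to $Rv\cdot x+\ep\omega(x/\ep)$, we have $T_{\xi\Ep}(x,y)\ge Rv\cdot(y-x)-O(\ep)$.

On the other hand, the directions positively span $\RR^d$, so $K_\xi$ is a fixed compact set, and $h_{K_\xi}(v)<R$. Choose two small balls $B,B'$ inside a ball of $\Omega$, such that $h_{K_\xi}(y-x)<Rv\cdot(y-x)$ on $B\times B'$. The plans $t\,\mu\Ep|_B\otimes\mu\Ep|_{B'}$ satisfy \eqref{U} by Lemma \ref{lemU}, and $c_{K_\xi}(x,y)\le h_{K_\xi}(y-x)$ on $B\times B'$. The local terms do not depend on $t$. So for large $t$ we get $J(\xi)\le\liminf J\Ep(\xi\Ep)<J_*(\xi)$.
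\end{proof}

\begin{Rem}
With equal volumes, the cartesian and triangular networks are balanced and the hexagonal one is not. In the latter, a path alternates between arcs $\ep b_i$ and $-\ep b_j$, where $b_1,b_2,b_3$ are unit vectors with sum $0$. Two consecutive arcs advance by at most $3\ep/2$ in the direction $b_1$. For $\xi\Ep\equiv1$ this gives
\[
T_{\xi\Ep}(x,y)\ge\tfrac43\,b_1\cdot(y-x)-O(\ep).
\]
The functional of \cite{H} assigns the time $|y-x|$ to a segment $[x,y]\subset\Omega$ of direction $b_1$. Its $\Gamma$-liminf inequality therefore fails for $\gamma=\delta_{(x,y)}$. The proof of \cite[Lemma 4.4]{H} identifies the weak limit of the difference quotients on each class of arcs with a directional derivative, and this step needs a condition such as \eqref{bal}.

The correct limit is $J_*$ with $K_\xi(x)$ replaced by
\[
\{\zeta:\ \zeta\cdot(b_i-b_j)\le\xi(x,b_i)+\xi(x,-b_j)\ \text{ for all }i,j\}.
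\]
Indeed, the union of the classes $b_i$ and $-b_j$ satisfies \eqref{bal}, so the summation by parts in 2.) yields these constraints. In 1.), define $\xi''$ by adding to $\xi'$ the largest violation of the constraints by the $\nabla\psi_k$. Grouping the arcs of a path in consecutive pairs then gives $T_{\xi''+o(1)}\ge\Delta\psi_k-O(\ep)$, which is all that is used there.
\end{Rem}

\section{The random variant}

We end with networks whose holes, degrees and ratios of lengths are all unbounded. Take a Poisson process of intensity $1$ in $\RR^d$. Let $\Nc$ be the network in which two of its points are joined, in both directions, when their closed Voronoi cells meet. Put $\ell_a=w_a=|e_a|$, and give the arcs independent, identically distributed costs satisfying Assumption \ref{A3}.

For $k\in\mathbb Z^d$, let $\Nc_k$ be the subnetwork induced on the points whose cells meet $k+[0,1]^d$. It is strongly connected, and touching cubes give subnetworks with a common node. With $\Omega$ as in Section 5, let $Y\Ep$ be the set of $k$ such that $\ep(k+[0,1]^d)$ meets $\Ob$. Our network is $\ep\bigcup_{k\in Y\Ep}\Nc_k$, with lengths multiplied by $\ep$ and volumes by $\ep^d$.

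\begin{theo}
Almost surely, Assumptions \ref{A1} and \ref{A2} hold, and the functions $\Hc_s$ are deterministic and independent of $x$ and of the subsequence. Consequently Theorem \ref{main} and Corollary \ref{coro} hold without extraction, on one event of probability $1$ for all transport plans.
\end{theo}

\begin{proof}
\textbf{Step 1:} The assumptions. Let $R_k\ge1$ be the least radius such that the cells of $\Nc_k$ lie in $\overline B(k,R_k)$, and let $U_k$ be the total length of $\Nc_k$. If $R_0>t$ with $t$ large, then $B(0,2t)$ contains an empty ball of radius $t/4$. So $\mathbb P(R_0>t)\le Ce^{-ct^d}$, and $R_0$ and $U_0$ have moments of all orders. By the Borel--Cantelli lemma, $\ep\max_{k\in Y\Ep}R_k\to0$. The ergodic theorem now gives Assumption \ref{A1}, with $\mu$ a deterministic multiple of Lebesgue measure on $\Omega$. It also gives, for all $n$ and all balls $B$,
\begin{equation}\label{mom}
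\ep^d\sum_{\ep k\in B}(U_k+R_k)^n\longrightarrow C_n|B| .
\end{equation}

It suffices to check Assumption \ref{A2} for a ball $B$ of radius $r\le2\operatorname{diam}\Omega$. Below, the indices $j,k,l$ range over the points of $Y\Ep$ whose multiples by $\ep$ lie in a fixed dilate of $B$. Put $\hat\xi_k=\ep^{-d}\sum_{a\in\ep\Nc_k}w_a\xi_a$. The time between two nodes of $\ep\Nc_k$ is at most $\ep\hat\xi_k$. The set $\ep Y\Ep$, with arcs between touching cubes, is a uniform network. Applying \eqref{ker} to it gives, for nodes $x\in\ep\Nc_k$ and $y\in\ep\Nc_l$ in $B$,
\[
T_\xi(x,y)\le C\ep^d\sum_j\hat\xi_j(\kappa_{jk}+\kappa_{jl}),\qquad\kappa_{jk}=(\ep|j-k|+\ep)^{1-d}.
\]
The measure $\mu\Ep$ is at most a sum of measures of mass $\ep^dU_k$ carried by the $\ep\Nc_k$. By \eqref{mom} and H\"older's inequality with exponent $2d$ on $U_k$, we have $\ep^d\sum_kU_k\le Cr^d$ and $\ep^d\sum_kU_k\kappa_{jk}\le Cr$ for small $\ep$. Therefore
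\[
\iint_{B\times B}T_\xi\,d\mu\Ep d\mu\Ep\le Cr^{d+1}\ep^d\sum_j\hat\xi_j=Cr^{d+1}\sum_aw_an_a\xi_a ,
\]
where $n_a$ counts the indices $j$ with $a\in\ep\Nc_j$. For any such $j$ we have $n_a\le CR_j^d$. So \eqref{mom} gives $\sum_aw_an_a^t\le C_tr^d$ for each $t\ge1$. H\"older's inequality yields Assumption \ref{A2} for any $p_0\in(1,p)$.

\textbf{Step 2:} The integrands. Fix $s\in\Sc$, $K=\conv\{0,\zeta_1,\dots,\zeta_n\}$ with rational $\zeta_i$, and $L\in\mathbb N\cup\{\infty\}$. For a half-open box $A$, let $\mathfrak m_L(A)$ be the infimum of $\sum_{a^-\in A}w_a(H_a(\xi_a)-s(v_a)\xi_a)$ in $\Nc$ under the following constraint. We require $\xi\ge0$ and functions $\omega_i$, with $|\omega_i|\le L$, that vanish at both ends of every arc not contained in $A$ and satisfy
\[
\zeta_i\cdot v_a+D_a\omega_i\le\xi_a\qquad\text{whenever }a^-\in A .
\]
Adding the functions $\omega_i$ of disjoint boxes shows that $\mathfrak m_L$ is subadditive. It is stationary and ergodic, and $|\mathfrak m_L(A)|$ is bounded by the integrable additive process $C\sum_{a^-\in A}w_a$. For such a process, the subadditive ergodic theorem \cite{AK} states that, for each cube $Q$, almost surely
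\[
\ep^d\,\mathfrak m_L(Q/\ep)\to|Q|\,\overline{\mathfrak m}_L,\qquad\overline{\mathfrak m}_L=\inf_{k\ge1}k^{-d}\,\mathbb E\,\mathfrak m_L([0,k)^d).
\]
Exchanging the two infima shows that $\overline{\mathfrak m}_L\downarrow\overline{\mathfrak m}_\infty$ as $L\to\infty$. Only countably many choices of $s,K,L$ and dyadic $Q$ are involved, so we may work on one event of probability $1$.

Take any subsequence as in Lemma \ref{lemcell}, and a dyadic cube with $\overline Q\subset\Omega$. For small $\ep$, our network contains all arcs of $\ep\Nc$ with an end in $Q$. A competitor for $\mathfrak m_L(Q/\ep)$ is admissible in \eqref{cell} as soon as $2\ep L\le\delta$. Hence $m(Q,s,K)\le|Q|\,\overline{\mathfrak m}_L$ for all finite $L$. Conversely, Lemma \ref{glue} with $\psi_i(x)=\zeta_i\cdot x$ provides, after restriction to $Q$ and rescaling, competitors for $\mathfrak m_\infty(Q/\ep)$. Hence $|Q|\,\overline{\mathfrak m}_\infty\le m(Q,s,K)$.

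We have shown that $m(Q,s,K)=|Q|\,\overline{\mathfrak m}_\infty$. Together with \eqref{Hlip}, this determines $\Hc_s$, and Remark \ref{whole} completes the proof.
\end{proof}

\end{document}
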